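\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sg}{\operatorname{sg}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Sharp martingale Wasserstein inequalities for all nondecreasing costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jourdain and Margheriti proved that, for two probability measures on the line in the convex order, the martingale constraint at most doubles the optimal transport cost for $|x-y|$. We find the optimal form of this inequality for every cost $c(|x-y|)$ with $c$ nondecreasing. In particular, we obtain the inequality with its best constant for each index $\rho\in(0,1)$, we show that the factor $2$ is valid for all subadditive $c$, and we characterise the costs for which some finite factor exists. These results come from a property of arbitrary couplings: any coupling $(X,Y)$ of the two measures can be turned into a martingale coupling $(X,Z)$ in which $Z$ never overshoots $Y$. We also construct one martingale coupling whose cost is within a factor $2e$ of the unconstrained optimum for all concave $c$ at once, and show that the factor $2$ is impossible there. Analogous results hold for super and submartingale couplings.
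\end{abstract}

\section{Introduction}

Let $\mathcal P_1(\R^d)$ be the set of probability measures on $\R^d$ with a finite first moment. For $\mu,\nu\in\mathcal P_1(\R^d)$, we write $\Pi(\mu,\nu)$ for the set of laws of pairs $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$, and $\Pi^{\mathrm M}(\mu,\nu)$ for the subset on which $\E[Y|X]=X$. By Strassen's theorem \cite{Strassen}, this subset is nonempty exactly when $\mu\le_{cx}\nu$, that is when $\int f\,d\mu\le\int f\,d\nu$ for all convex $f$. Let $\mathcal C$ be the set of nondecreasing functions $c:\R_+\to\R_+$ with $c(0)=0$. For a nonnegative Borel function $c$, set
\[
W[c](\mu,\nu)=\inf_{P\in\Pi(\mu,\nu)}\int c(|x-y|)\,P(dx,dy),\qquad
\mathcal M[c](\mu,\nu)=\inf_{M\in\Pi^{\mathrm M}(\mu,\nu)}\int c(|x-y|)\,M(dx,dy).
\]
When $c(t)=t^\rho$ with $\rho>0$, we put $W_\rho=W[c]^{1/\rho}$ and $\mathcal M_\rho=\mathcal M[c]^{1/\rho}$. The main theorem of Jourdain and Margheriti \cite{JM} is the stability inequality
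\begin{equation}\label{eq:JM}
\mathcal M_1(\mu,\nu)\le2W_1(\mu,\nu)\qquad\text{for all }\mu\le_{cx}\nu\text{ in }\mathcal P_1(\R),
\end{equation}
in which $2$ cannot be lowered.

We prove that for every $c\in\mathcal C$ and all $\mu\le_{cx}\nu$ in $\mathcal P_1(\R)$,
\begin{equation}\label{eq:main}
\mathcal M[c](\mu,\nu)\le W[\hat c](\mu,\nu),\qquad\text{where}\quad\hat c(0)=0,\quad\hat c(a)=\sup_{s\ge a}\frac{s\,c(a)+a\,c(s)}{a+s}\quad(a>0),
\end{equation}
and that $\hat c$ is the pointwise smallest function with this property. For $c(t)=t$ one has $\hat c(a)=2a$, which is \eqref{eq:JM}. For powers, \eqref{eq:main} becomes
\begin{equation}\label{eq:power}
\forall\rho\in(0,1],\qquad\mathcal M_\rho(\mu,\nu)\le\kappa_\rho W_\rho(\mu,\nu),\qquad\kappa_\rho=\sup_{t\ge1}\left(\frac{t+t^\rho}{1+t}\right)^{1/\rho},
\end{equation}
and $\kappa_\rho$ is the best constant. One has $\kappa_\rho<2$ for $\rho<1$, for instance $\kappa_{1/2}=(3+2\sqrt2)/4$. Another consequence is that $\mathcal M[c]\le2W[c]$ for every subadditive $c\in\mathcal C$. Thus \eqref{eq:JM} holds for any distance on $\R$ which is a nondecreasing function of $|x-y|$.

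Such inequalities belong to the theory of martingale optimal transport, initiated by Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP} and Galichon, Henry-Labord\`ere and Touzi \cite{GHT}. They were motivated by the stability of that problem in its marginals, since established on the line by Backhoff-Veraguas and Pammer \cite{BP} and Wiesel \cite{Wiesel}. For $\rho>1$ the ratio $\mathcal M_\rho/W_\rho$ is unbounded \cite{JM}, and Jourdain and Margheriti \cite{JM2} bound $\mathcal M_\rho^\rho$ by $W_\rho$ times a moment factor depending on $\nu$. In dimension $d\ge2$, Br\"uckerhoff and Juillet \cite{BrJ} disproved \eqref{eq:JM}, and Jourdain and Shao \cite{JSmax} showed that the inequality of \cite{JM2} holds for $\rho\ge2$ and fails for $1\le\rho<2$. See Mattesini and Wiesel \cite{MW} for stability estimates in $\R^d$ under density assumptions. The minimisers of $\mathcal M_1$ were described under a dispersion assumption by Hobson and Klimmek \cite{HK}, and those of $\mathcal M[c]$ for concave $c$ under a nested supports condition by Jourdain and Shao \cite{JSnd}. To our knowledge, it was not known whether $\mathcal M_\rho/W_\rho$ is bounded for any $\rho\in(0,1)$. The proofs in \cite{JM,JM2} modify the comonotone coupling. That coupling is optimal for convex costs but may be arbitrarily far from optimal for concave ones, whose optimisers have a different, cost-dependent structure (see McCann \cite{McCann}).

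In Section \ref{sec:any} we therefore start from an arbitrary coupling $(X,Y)$ of $\mu\le_{cx}\nu$. We show that there is a random variable $Z\sim\nu$ with
\begin{equation}\label{eq:Z}
\E[Z\,|\,X,Y]=X\qquad\text{and}\qquad\E\big[|Z-Y|\,\big|\,X,Y\big]=|X-Y|.
\end{equation}
For the comonotone coupling, this is the property on which \cite{JM} is built. The closest later results are the martingale rearrangements of Wiesel \cite{Wiesel} and of Jourdain and Margheriti \cite{JM3}. They concern couplings satisfying the barycentre dispersion assumption, namely $\E[(X-Y)\1_{\{X\ge t\}}]\le0$ for all $t$. Good couplings for concave costs can violate this assumption, and \eqref{eq:Z} requires none. Unlike those of \cite{JM,JM3}, our couplings are not given by a formula: they solve a linear program when the supports are finite, and are weak limits in general. We then deduce \eqref{eq:main} and its optimality, and settle the same question in dimension $d\ge2$, where only a total variation bound survives.

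The martingale coupling obtained in this way depends on the coupling one starts from, and hence on the cost. In Section \ref{sec:univ} we construct $M^\star\in\Pi^{\mathrm M}(\mu,\nu)$, depending only on $\mu$ and $\nu$, such that
\begin{equation}\label{eq:univ}
\int c(|x-y|)\,M^\star(dx,dy)\le\int c(2e|x-y|)\,P(dx,dy)\quad\text{for all $P\in\Pi(\mu,\nu)$ and all concave $c\in\mathcal C$.}
\end{equation}
We do not determine the best constant in \eqref{eq:univ}, but we show that it is at least $16/7$.

Section \ref{sec:super} treats super and submartingale couplings. Two standard lemmas are proved in the Appendix. Throughout, probability spaces are enlarged when needed, and $\sg(x)=\1_{\{x>0\}}-\1_{\{x<0\}}$. We write $F_\mu^{-1}$ for the quantile function of $\mu$. We use the fact \cite[Theorem 3.A.5]{SS} that on the line, $\mu\le_{cx}\nu$ iff
\begin{equation}\label{eq:quant}
\forall u\in[0,1],\qquad\int_0^u(F_\mu^{-1}-F_\nu^{-1})(v)\,dv\ge0,
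\end{equation}
with equality at $u=1$.

\section{Martingale couplings attached to an arbitrary coupling}\label{sec:any}

\subsection{An example}\label{sec:example}

We first check that the couplings of \cite{JM} cannot give \eqref{eq:power}. Let $n,\ell\ge2$ be integers and $R\ge0$. Let $\mu$ and $\nu$ be uniform on the respective sets
\begin{equation}\label{eq:example}
\{\pm(R+\ell i):1\le i\le n\}\qquad\text{and}\qquad\{\pm(R+\ell i+\ell-1):1\le i\le n\}.
\end{equation}
The comonotone coupling moves every atom away from the origin by $\ell-1$. Hence $\mu\le_{cx}\nu$ by \eqref{eq:quant}, and $W_1(\mu,\nu)=\ell-1$. Another coupling moves $\pm(R+\ell i)$ one unit towards the origin for $i\ge2$, and sends $\pm(R+\ell)$ to the outermost atom of $\nu$ with the same sign. It violates the barycentre dispersion assumption, and shows that
\begin{equation}\label{eq:exampleW}
\forall c\in\mathcal C,\qquad W[c](\mu,\nu)\le c(1)+\frac{c(\ell n)}n.
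\end{equation}

Each coupling $M^Q$ of the family in \cite{JM} sends an atom either to its comonotone image or across the origin. So $|x-y|\ge\ell-1$, $M^Q$-almost everywhere. For $\ell=n$ and $0<\rho<1$, we get
\[
\frac{\int|x-y|^\rho\,M^Q(dx,dy)}{W_\rho^\rho(\mu,\nu)}\ge\frac{(n-1)^\rho}{1+n^{2\rho-1}}\underset{n\to\infty}{\longrightarrow}+\infty.
\]
Since $\mu$ and $\nu$ are mutually singular, leaving their common mass in place does not help.

\subsection{Existence}

For $x,y\in\R$, let $\mathcal K(x,y)$ be the set of $p\in\mathcal P_1(\R)$ such that
\[
\int z\,p(dz)=x\qquad\text{and}\qquad\int|z-y|\,p(dz)=|x-y|.
\]
Given the first condition, the second says that $p$ does not overshoot $y$: it is carried by $(-\infty,y]$ if $x<y$, by $[y,+\infty)$ if $x>y$, and by $\{y\}$ if $x=y$. By the triangle inequality,
\begin{equation}\label{eq:two}
\forall p\in\mathcal K(x,y),\qquad\int|z-x|\,p(dz)\le2|x-y|.
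\end{equation}

\begin{thm}\label{thm:Z}
Let $\mu\le_{cx}\nu$ in $\mathcal P_1(\R)$ and $P\in\Pi(\mu,\nu)$. There is a random vector $(X,Y,Z)$ such that $(X,Y)\sim P$, $Z\sim\nu$ and \eqref{eq:Z} holds. In particular, the law of $(X,Z)$ belongs to $\Pi^{\mathrm M}(\mu,\nu)$, and $(Z-Y)(Y-X)\le0$ almost surely.
\end{thm}

The proof is a separation argument in the manner of Strassen \cite{Strassen}. Convex envelopes play their usual role in martingale duality (see e.g.\ \cite{BNT}). The additional ingredient is the next lemma, which bounds the price of the overshoot constraint by a function of $y$ alone.

\begin{lemma}\label{lem:env}
Let $S\subset\R$ be finite and nonempty, $J=[\min S,\max S]$ and $f:S\to\R$. Let $\phi$ be the largest convex function on $J$ with $\phi\le f$ on $S$, and let $h=f-\phi$ on $S$. Then $h\ge0$, and $h$ vanishes at the ends of $J$. Moreover, for all $x\in J$ and $y\in S$, there is $p\in\mathcal K(x,y)$ carried by $S$ such that
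\[
\int f\,dp\le\phi(x)+h(y).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:env}]
The graph of $\phi$ is the lower boundary of the convex hull of the graph of $f$. So $h\ge0$, the ends of $J$ are zeros of $h$, and $\phi$ is affine between consecutive zeros of $h$.

If $x=y$, take $p=\delta_y$. By symmetry, it remains to treat $x<y$. Let $a$ be the largest zero of $h$ in $(-\infty,x]$ and $b$ the smallest zero in $[x,+\infty)$. Set $b'=b\wedge y\in S$, so that $a\le x\le b'\le y$. Let $p$ be the probability measure on $\{a,b'\}$ with mean $x$. It belongs to $\mathcal K(x,y)$. Since $\phi$ is affine on $[a,b]$, we have $\int\phi\,dp=\phi(x)$. Since $h(a)=0$ and $h(b')\in\{0,h(y)\}$, we have $\int h\,dp\le h(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Z}]
Suppose first that $P=\sum_{i=1}^mw_i\delta_{(x_i,y_i)}$ with $w_i>0$. Let $S$ be the support of $\nu$. By the convex order, each $x_i$ lies in the convex hull of $S$. The set
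\[
\mathcal A=\Big\{\sum_{i=1}^mw_ip_i\ :\ p_i\in\mathcal K(x_i,y_i),\ p_i(S)=1\Big\}
\]
is a compact convex subset of $\R^S$. For any $f:S\to\R$, Lemma \ref{lem:env} provides $\eta\in\mathcal A$ such that
\[
\int f\,d\eta\le\sum_{i=1}^mw_i\big(\phi(x_i)+h(y_i)\big)=\int\phi\,d\mu+\int h\,d\nu\le\int f\,d\nu.
\]
The last inequality holds because the piecewise affine function $\phi$ extends to a convex function on $\R$. So $\mathcal A$ is nonempty and no linear form strictly separates it from $\nu$. Hence $\nu=\sum_iw_ip_i\in\mathcal A$. It suffices to give $(X,Y,Z)$ the law $\sum_iw_i\,\delta_{(x_i,y_i)}\otimes p_i$.

In general, Lemma \ref{lem:approx} below gives pairs $(X_n,Y_n)$ with finitely supported marginals in the convex order, which converge in $L^1$ to a pair with law $P$. Let $Z_n$ be given by the first step. It has the law of $Y_n$, so the sequence $(X_n,Y_n,Z_n)$ is uniformly integrable. A subsequence converges in law to some $(X,Y,Z)$ with $(X,Y)\sim P$ and $Z\sim\nu$. By uniform integrability,
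\[
\E|Z-Y|=\E|X-Y|\qquad\text{and}\qquad\E[g(X,Y)(Z-X)]=0
\]
for all bounded continuous $g$. Thus $\E[Z|X,Y]=X$. Jensen's inequality then gives $\E[|Z-Y|\,|X,Y]\ge|X-Y|$. The two sides have the same expectation, so they coincide almost surely.
\end{proof}

\subsection{The optimal stability inequality}

Here is our main result. The function $\hat c$, defined in \eqref{eq:main}, takes its values in $[0,+\infty]$. Choosing $s=a$ shows that $\hat c\ge c$.

\begin{thm}\label{thm:main}
\begin{enumerate}[(i)]
\item Let $\mu\le_{cx}\nu$ in $\mathcal P_1(\R)$, let $P\in\Pi(\mu,\nu)$ and let $(X,Y,Z)$ be as in Theorem \ref{thm:Z}. For every $c\in\mathcal C$,
\[
\E\big[c(|Z-X|)\,\big|\,X,Y\big]\le\hat c(|Y-X|)\quad\text{almost surely.}
\]
Consequently $\mathcal M[c](\mu,\nu)\le W[\hat c](\mu,\nu)$.
\item Let $c\in\mathcal C$ and let $\tilde c:\R_+\to[0,+\infty]$ be Borel. The inequality $\mathcal M[c](\mu,\nu)\le W[\tilde c](\mu,\nu)$ holds for all $\mu\le_{cx}\nu$ in $\mathcal P_1(\R)$ if and only if $\tilde c\ge\hat c$.
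\end{enumerate}
\end{thm}

Before proving it, we derive the best multiplicative constants.

\begin{cor}\label{cor:const}
Let $c\in\mathcal C$ be positive on $(0,+\infty)$. Let $K(c)$ be the smallest $K$ such that $\mathcal M[c](\mu,\nu)\le K\,W[c](\mu,\nu)$ for all $\mu\le_{cx}\nu$ in $\mathcal P_1(\R)$, with $K(c)=+\infty$ if there is none. Then
\begin{equation}\label{eq:K}
K(c)=\sup_{0<a\le s}\frac{s\,c(a)+a\,c(s)}{(a+s)\,c(a)}.
\end{equation}
In particular:
\begin{enumerate}[(i)]
\item $K(c)$ is finite iff $A(c):=\sup_{0<a\le s}\frac{c(s)/s}{c(a)/a}$ is finite;
\item $K(c)\le2$ if $c$ is subadditive, and therefore if $c$ is concave;
\item \eqref{eq:power} holds, $\kappa_\rho$ is the best constant, and $\kappa_\rho<2$ for $0<\rho<1$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:const}]
Formula \eqref{eq:K} is Theorem \ref{thm:main}(ii) for $\tilde c=Kc$. The ratio in \eqref{eq:K} equals $\frac s{a+s}\big(1+\frac{c(s)/s}{c(a)/a}\big)$. So $(1+A(c))/2\le K(c)\le1+A(c)$, which gives (i).

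If $c$ is subadditive, then $c(s)\le\lceil s/a\rceil c(a)\le(1+s/a)c(a)$. The ratio is then at most $(a+2s)/(a+s)\le2$, which gives (ii).

For $c(t)=t^\rho$, the ratio is $(t+t^\rho)/(1+t)$ with $t=s/a$, so $K(c)=\kappa_\rho^\rho$. If $\rho<1$, this function of $t$ equals $1$ at $t=1$ and tends to $1$ at infinity, so it attains its supremum. By concavity it is at most $(2t/(1+t))^\rho<2^\rho$.
\end{proof}

\begin{rk}
For $c(t)=t\wedge1$, we get $K(c)=2$. Here $W[c]$ metrises weak convergence. So if $\mu_n\le_{cx}\nu_n$ have the same weak limit, there are martingale couplings under which $|x-y|\to0$ in probability, with no uniform integrability assumption.

Theorem \ref{thm:main} also controls tails. If $|Y-X|\le w$ almost surely for some $w>0$, the choice $c=\1_{(r,+\infty)}$ gives the optimal bound
\[
\forall r\ge w,\qquad\PP(|Z-X|>r)\le\frac w{w+r}.
\]
\end{rk}

The passage from Theorem \ref{thm:Z} to Theorem \ref{thm:main} uses the following lemma.

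\begin{lemma}\label{lem:hat}
Let $c\in\mathcal C$ and $a>0$. If $\xi$ is an integrable random variable with $\xi\le a$ and $\E[\xi]\ge0$, then $\E[c(|\xi|)]\le\hat c(a)$. Moreover, $\hat c$ is nondecreasing, hence Borel.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hat}]
We may assume $\hat c(a)<+\infty$. Let $\lambda=(\hat c(a)-c(a))/a\ge0$. We claim that
\begin{equation}\label{eq:affine}
\forall t\le a,\qquad c(|t|)\le\hat c(a)-\lambda t.
\end{equation}
For $|t|\le a$, the right-hand side is at least $c(a)\ge c(|t|)$. For $t=-s$ with $s\ge a$, the claim reads $a\,c(s)\le(a+s)\hat c(a)-s\,c(a)$, which holds by definition of $\hat c$. The first statement follows by taking expectations in \eqref{eq:affine}.

For $0<b\le a$ and $s\ge b$, apply it to the centred variable with values $b$ and $-s$. Taking the supremum over $s$ gives $\hat c(b)\le\hat c(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
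(i) On $\{X=Y\}$ we have $Z=X$. On $\{X\neq Y\}$, the variable $\xi=\sg(Y-X)(Z-X)$ satisfies $\xi\le|Y-X|$ and $\E[\xi|X,Y]=0$. We apply Lemma \ref{lem:hat} to its conditional law. Taking expectations and then the infimum over $P$ gives the second assertion.

(ii) Sufficiency follows from (i). For necessity, we use the two-point measures which show in \cite{JM} that \eqref{eq:JM} is sharp. Given $0<a\le s$, let $\mu$ be uniform on $\{\pm(s-a)/2\}$ and $\nu$ uniform on $\{\pm(s+a)/2\}$. There is exactly one martingale coupling. Under it, $|x-y|$ equals $a$ with probability $s/(a+s)$ and $s$ otherwise. Under the comonotone coupling, $|x-y|=a$. Hence
\[
\frac{s\,c(a)+a\,c(s)}{a+s}=\mathcal M[c](\mu,\nu)\le W[\tilde c](\mu,\nu)\le\tilde c(a),
\]
and it remains to take the supremum over $s$.
\end{proof}

The same question has a complete answer in higher dimension. The lower bound uses the example of Br\"uckerhoff and Juillet \cite{BrJ}.

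\begin{prop}\label{prop:dim}
Let $d\ge2$, let $\R^d$ carry the Euclidean norm, let $c\in\mathcal C$ and let $\tilde c:\R_+\to\R_+$ be Borel. Then $\mathcal M[c](\mu,\nu)\le W[\tilde c](\mu,\nu)$ for all $\mu\le_{cx}\nu$ in $\mathcal P_1(\R^d)$ iff $\tilde c(a)\ge\sup c$ for all $a>0$. For $c\not\equiv0$, the best multiplicative constant is thus $\sup c/c(0+)$. It is infinite for every power cost.
\end{prop}

\begin{proof}
The measures $\mu-\mu\wedge\nu$ and $\nu-\mu\wedge\nu$ are in the convex order. By Strassen's theorem, there is therefore $M\in\Pi^{\mathrm M}(\mu,\nu)$ with $M(x\ne y)=1-(\mu\wedge\nu)(\R^d)$. This is at most $P(x\neq y)$ for all $P\in\Pi(\mu,\nu)$, which proves sufficiency.

Conversely, let $0<a<2s$. Choose $u,v\in\R^d$ with $|u|=|v|=s$ and $|u-v|=a$. These vectors are linearly independent. Let $(I,\varepsilon)$ be uniform on $\{1,\dots,n\}\times\{-1,1\}$, and let $\mu\le_{cx}\nu$ be the laws of $Iu$ and $Iu+\varepsilon v$. Take a linear form $L$ with $L(u)=1$ and $L(v)=0$. Under any martingale coupling $(X,Y)$, the pair $(L(X),L(Y))$ is a bounded martingale with equal marginals. So $L(X)=L(Y)$, which forces $|X-Y|=s$.

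Now let $I'=I+\varepsilon$ if $1\le I+\varepsilon\le n$, and $I'=I$ otherwise. Then $I'$ is uniform on $\{1,\dots,n\}$, and the coupling $(I'u,Iu+\varepsilon v)$ gives
\[
c(s)=\mathcal M[c](\mu,\nu)\le W[\tilde c](\mu,\nu)\le\Big(1-\frac1n\Big)\tilde c(a)+\frac1n\tilde c(s).
\]
Let $n\to\infty$, then $s\to\infty$.
\end{proof}

\section{One martingale coupling for all concave costs}\label{sec:univ}

\subsection{Construction}

\begin{thm}\label{thm:univ}
Let $\mu\le_{cx}\nu$ in $\mathcal P_1(\R)$. There is $M^\star\in\Pi^{\mathrm M}(\mu,\nu)$ which satisfies \eqref{eq:univ}. In particular, for all concave $c\in\mathcal C$ and all $\rho\in(0,1]$,
\[
\int c(|x-y|)\,dM^\star\le2e\,W[c](\mu,\nu)\qquad\text{and}\qquad\left(\int|x-y|^\rho\,dM^\star\right)^{1/\rho}\le2e\,W_\rho(\mu,\nu).
\]
\end{thm}

We cut $\mu$ into blocks, from the part which is cheapest to transport to the most expensive, and embed these blocks into $\nu$ one after the other. The embedding is a finite version of the shadow of Beiglb\"ock and Juillet \cite{BeJ}. The cuts are placed at randomly shifted geometric thresholds, a device borrowed from online bidding (see Chrobak, Kenyon, Noga and Young \cite{CKNY}). Decompositions which are nearly optimal at all scales also appear in the $K$-divisibility theorem of interpolation theory \cite{BK}.

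The point to prove is that embedding one block does not make the later ones too expensive. We extend $\le_{cx}$, $\Pi^{\mathrm M}$ and $\mathcal M_1$ by homogeneity to nonnegative measures with the same finite mass. For finitely supported nonnegative measures $\alpha,\eta$ on $\R$ with $\alpha(\R)\le\eta(\R)$, let
\[
D(\alpha,\eta)=\sup\left\{\int g\,d\alpha-\int g\,d\eta\ :\ g:\R\to\R_+\text{ is $1$-Lipschitz}\right\}\ge0.
\]
This is the dual form of the cost of transporting $\alpha$ to a part of $\eta$.

\begin{lemma}\label{lem:split}
Let $\alpha,\beta,\eta$ be finitely supported nonnegative measures on $\R$ with $\alpha+\beta\le_{cx}\eta$. There is a measure $0\le\theta\le\eta$ such that $\alpha\le_{cx}\theta$, $\beta\le_{cx}\eta-\theta$ and
\begin{align}
\mathcal M_1(\alpha,\theta)&\le2D(\alpha,\eta),\label{eq:splitA}\\
D(\beta',\eta-\theta)&\le D(\alpha+\beta',\eta)\quad\text{for all }0\le\beta'\le\beta.\label{eq:splitB}
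\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Consider the pairs $(N,N')$ of martingale couplings with respective first marginals $\alpha$ and $\beta$, whose second marginals add up to $\eta$. They form a compact polytope. It is nonempty, since a martingale kernel from $\alpha+\beta$ to $\eta$ can be applied to $\alpha$ and $\beta$ separately. Choose a pair minimising $\int z^2\,N(dx,dz)$, and let $\theta$ be the second marginal of $N$. Then $\alpha\le_{cx}\theta$ and $\beta\le_{cx}\eta-\theta$.

Let $T$ be the support of $\eta-\theta$. For an atom $x$ of $\alpha$, let $J_x$ be the convex hull of $\{z:N(\{(x,z)\})>0\}$. We claim that
\begin{equation}\label{eq:barrier}
\text{the interior of $J_x$ does not meet $T$.}
\end{equation}
Otherwise there are $a<t<b$ and $x'$ such that $N$ charges $(x,a)$ and $(x,b)$, while $N'$ charges $(x',t)$. Let $q$ be the probability measure on $\{a,b\}$ with mean $t$. For small $\varepsilon>0$, the pair
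\[
\big(N-\varepsilon\,\delta_x\otimes(q-\delta_t),\ N'+\varepsilon\,\delta_{x'}\otimes(q-\delta_t)\big)
\]
is admissible and has a strictly smaller value, a contradiction.

\medskip
\emph{Proof of \eqref{eq:splitB}.} If $T=\emptyset$, then $\beta=0$ and the left-hand side vanishes. Otherwise, let $f\ge0$ be $1$-Lipschitz and set $g(z)=\min_{t\in T}(f(t)+|z-t|)$. Then $g$ is $1$-Lipschitz, $g\ge f$, and $g=f$ on $T$. By \eqref{eq:barrier}, $g$ is a minimum of affine functions on each $J_x$, hence concave there. Jensen's inequality gives $\int g\,d\theta\le\int g\,d\alpha$. Therefore
\[
\int f\,d\beta'-\int f\,d(\eta-\theta)\le\int g\,d\beta'-\int g\,d(\eta-\theta)\le\int g\,d(\alpha+\beta')-\int g\,d\eta\le D(\alpha+\beta',\eta).
\]

\emph{Proof of \eqref{eq:splitA}.} By the martingale property, either $J_x=\{x\}$ or $x$ is interior to $J_x$. So \eqref{eq:barrier} shows that $J_x=\{x\}$ if $x\in T$, and that $J_x\subset\overline I$ if $x$ lies in a connected component $I$ of $\R\setminus T$. Let $\alpha_I\le_{cx}\theta_I$ be the marginals of the restriction of $N$ to $I\times\R$. No mass enters $I$ from outside, and $\eta=\theta$ on $I$. Hence
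\begin{equation}\label{eq:local}
\alpha_I=\alpha\text{ on }I,\qquad\theta_I=\eta\text{ on }I,\qquad\mathcal M_1(\alpha,\theta)\le\sum_I\mathcal M_1(\alpha_I,\theta_I),
\end{equation}
where the sum runs over the components with $\alpha_I\ne0$.

Fix such a component. Let $S$ be the support of $\theta_I$ and $J\subset\overline I$ its convex hull. By linear programming duality applied to the second marginal constraint, there is $f:S\to\R$ such that
\[
\mathcal M_1(\alpha_I,\theta_I)=\int f^\sharp\,d\alpha_I-\int f\,d\theta_I,\qquad f^\sharp(x)=\min_p\int\big(f(z)+|z-x|\big)\,p(dz),
\]
where $p$ ranges over the probability measures on $S$ with mean $x$. Let $\phi$ and $h$ be as in Lemma \ref{lem:env}, and put
\[
g_I(x)=\min_{y\in S}\Big(\frac{h(y)}2+|x-y|\Big)\quad\text{for }x\in J,\qquad g_I(x)=0\quad\text{for }x\notin J.
\]
Since $h\ge0$ vanishes at the ends of $J$, so does $g_I$. Thus $g_I$ is nonnegative, $1$-Lipschitz on $\R$, and zero outside $I$. We have $2g_I\le h$ on $S$. By Lemma \ref{lem:env} and \eqref{eq:two}, we also have $f^\sharp\le\phi+2g_I$ on $J$. Using $\alpha_I\le_{cx}\theta_I$ and \eqref{eq:local}, we obtain
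\[
\mathcal M_1(\alpha_I,\theta_I)\le\int(\phi+2g_I)\,d\alpha_I-\int(\phi+2g_I)\,d\theta_I\le2\left(\int g_I\,d\alpha-\int g_I\,d\eta\right).
\]
The function $\sum_Ig_I=\max_Ig_I$ is nonnegative and $1$-Lipschitz. Summing over $I$ therefore gives \eqref{eq:splitA}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
It is enough to prove \eqref{eq:univ} for the costs $c_r(t)=t\wedge r$, $r>0$. Indeed, let $c\in\mathcal C$ be concave. Interpolate it affinely between the points of $2^{-m}\mathbb Z\cap[0,m]$, and extend the result by a constant beyond $m$. These interpolants are finite nonnegative combinations of the $c_r$ and increase pointwise to $c$, so monotone convergence applies. The last assertions of the theorem follow from \eqref{eq:univ}, by $c(2et)\le2e\,c(t)$ and by homogeneity.

\medskip
\emph{Step 1: embedding blocks.} Suppose that $\mu=\frac1n\sum_{i=1}^n\delta_{x_i}$ and $\nu=\frac1n\sum_{i=1}^n\delta_{y_i}$, with repetitions allowed. For $0\le k\le n$, let $C_k$ be the minimum of $\frac1n\sum_{i\in A}|x_i-y_{\sigma(i)}|$ over the subsets $A\subset\{1,\dots,n\}$ with $k$ elements and the injections $\sigma:A\to\{1,\dots,n\}$. Then $0=C_0\le C_1\le\dots\le C_n$. By Lemma \ref{lem:match} below, we can number the $x_i$ so that, for every $k$, this minimum is attained with $A=\{1,\dots,k\}$. If $\sigma$ is a corresponding injection and $g\ge0$ is $1$-Lipschitz, then
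\[
\frac1n\sum_{i\le k}g(x_i)-\int g\,d\nu\le\frac1n\sum_{i\le k}\big(g(x_i)-g(y_{\sigma(i)})\big)\le C_k.
\]
Hence $D(\frac1n\sum_{i\le k}\delta_{x_i},\nu)\le C_k$.

Given $0=k_0<k_1<\dots<k_m=n$, let $\beta_j=\frac1n\sum_{k_{j-1}<i\le k_j}\delta_{x_i}$ and $\eta_0=\nu$. For $j=1,\dots,m$ in turn, apply Lemma \ref{lem:split} to $(\beta_j,\sum_{l>j}\beta_l,\eta_{j-1})$. Call $\theta_j$ the resulting measure and set $\eta_j=\eta_{j-1}-\theta_j$. Then $\sum_j\theta_j=\nu$. Repeated use of \eqref{eq:splitB} gives
\[
D(\beta_j,\eta_{j-1})\le D(\beta_{j-1}+\beta_j,\eta_{j-2})\le\dots\le D(\beta_1+\dots+\beta_j,\nu)\le C_{k_j}.
\]
By \eqref{eq:splitA}, there are $N_j\in\Pi^{\mathrm M}(\beta_j,\theta_j)$ such that
\begin{equation}\label{eq:block}
\int|x-y|\,dN_j\le2C_{k_j},\qquad\text{and}\qquad\sum_{j=1}^mN_j\in\Pi^{\mathrm M}(\mu,\nu).
\end{equation}
We fix such a choice for each of the finitely many partitions of $\{1,\dots,n\}$ into consecutive blocks.

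\medskip
\emph{Step 2: random blocks.} Let $U$ be uniform on $[0,1)$. If $C_k>0$, let $b_k$ be the smallest element of $\{e^{U+l}:l\in\mathbb Z\}$ which is at least $C_k$. Then $\log(b_k/C_k)$ is uniform on $[0,1)$. If $C_k=0$, let $b_k=0$. In both cases $\E[b_k]=(e-1)C_k$.

The level sets of the nondecreasing map $k\mapsto b_k$ partition $\{1,\dots,n\}$ into consecutive blocks. Let $M_U$ be the associated coupling from Step 1, and let $M^\star=\E[M_U]\in\Pi^{\mathrm M}(\mu,\nu)$. By \eqref{eq:block}, a block with level $b$ contributes at most $2b$ to $\int|x-y|\,dM_U$.

Fix $k\ge1$. The blocks up to and including the one containing $k$ contribute at most
\[
2b_k\sum_{l\ge0}e^{-l}=\frac{2e}{e-1}\,b_k.
\]
The remaining blocks have total mass at most $1-k/n$. Bounding $c_r(t)$ by $t$ on the former and by $r$ on the latter, and taking expectations, we get
\begin{equation}\label{eq:prefix}
\int c_r(|x-y|)\,dM^\star\le2e\,C_k+r\Big(1-\frac kn\Big).
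\end{equation}
This also holds trivially for $k=0$.

Let $\sigma$ be a permutation, and let $k$ be the number of $i$ with $2e|x_i-y_{\sigma(i)}|\le r$. Then $\frac1n\sum_ic_r(2e|x_i-y_{\sigma(i)}|)$ is at least the right-hand side of \eqref{eq:prefix}. By Birkhoff's theorem, every $P\in\Pi(\mu,\nu)$ is a mixture of the measures $\frac1n\sum_i\delta_{(x_i,y_{\sigma(i)})}$. This proves \eqref{eq:univ} for $c_r$.

\medskip
\emph{Step 3: general marginals.} Let $\mu_n\le_{cx}\nu_n$ be as in Lemma \ref{lem:approx}, and let $M_n^\star\in\Pi^{\mathrm M}(\mu_n,\nu_n)$ be given by Step 2. The marginals converge in $W_1$, so a subsequence of $(M_n^\star)$ converges weakly to some $M^\star$, which belongs to $\Pi^{\mathrm M}(\mu,\nu)$ by uniform integrability. For any $P\in\Pi(\mu,\nu)$, the variables $(X_n,Y_n)$ of Lemma \ref{lem:approx} satisfy
\[
\int c_r(|x-y|)\,dM_n^\star\le\E[c_r(2e|X_n-Y_n|)].
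\]
As $c_r$ is bounded and continuous, this inequality passes to the limit.
\end{proof}

\subsection{A lower bound on the constant}

For each concave cost taken separately, the factor $2$ suffices by Corollary \ref{cor:const}. It does not suffice for a coupling which is independent of the cost.

\begin{prop}
Suppose that for all $\mu\le_{cx}\nu$ in $\mathcal P_1(\R)$ there is $M\in\Pi^{\mathrm M}(\mu,\nu)$ with $\int c(|x-y|)\,dM\le\Gamma\,W[c](\mu,\nu)$ for both $c(t)=t$ and $c(t)=t\wedge4$. Then $\Gamma\ge16/7$.
\end{prop}

\begin{proof}
Take the measures \eqref{eq:example} with $\ell=5$ and $R=n^2$. Let $(X,Y)\sim M$ and $p=\PP(|X-Y|=1)$. The distance $|X-Y|$ is either $1$ or at least $4$. So by \eqref{eq:exampleW},
\begin{equation}\label{eq:low1}
4-3p=\E[|X-Y|\wedge4]\le\Gamma(1+4/n).
\end{equation}

Let $V=|Y|-|X|$ and $\xi=\sg(X)(Y-X)$. The marginals give $\E[V]=4$, and the martingale property gives $\E[\xi]=0$. Since $V-\xi=2|Y|\1_{\{XY<0\}}$, it follows that $\PP(XY<0)\le2/R$. On $\{|X-Y|=1\}$ we have $V=-1$, so $\E[V^+]=4+\E[V^-]\ge4+p$. Finally, $V\le5n$, and $\xi=V$ on $\{XY>0\}$. Hence $\E[\xi^+]\ge4+p-10/n$, and
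\begin{equation}\label{eq:low2}
8+2p-20/n\le2\E[\xi^+]=\E|X-Y|\le4\Gamma.
\end{equation}
Adding twice \eqref{eq:low1} to three times \eqref{eq:low2} gives $32-60/n\le\Gamma(14+8/n)$. Let $n\to\infty$.
\end{proof}

\section{Extension to super and submartingale couplings}\label{sec:super}

Write $\mu\le_{dcx}\nu$ when $\int f\,d\mu\le\int f\,d\nu$ for all nonincreasing convex $f$. This amounts to \eqref{eq:quant} without the equality at $u=1$ \cite[Theorem 4.A.3]{SS}. The construction of \cite{JM} is adapted there to this order. We reduce it to the martingale case by adding a small distant atom.

\begin{prop}
Let $\mu\le_{dcx}\nu$ in $\mathcal P_1(\R)$.
\begin{enumerate}[(i)]
\item For each $P\in\Pi(\mu,\nu)$, there is a supermartingale coupling $M$ of $\mu$ and $\nu$ such that $\int c(|x-y|)\,dM\le\int\hat c(|x-y|)\,dP$ for all $c\in\mathcal C$.
\item There is a supermartingale coupling $M^\star$ of $\mu$ and $\nu$ which satisfies \eqref{eq:univ}.
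\end{enumerate}
\end{prop}

\begin{proof}
Let $(X_n,Y_n)$, $n\ge2$, be associated with $P$ by Lemma \ref{lem:approx}. Let $\Delta=\int x\,d\mu-\int y\,d\nu\ge0$, and let $t_n\ge0$ bound the supports of $\mu_n$ and $\nu_n$ from above. Define $(X_n',Y_n')$ to be $(t_n,t_n+(n-1)\Delta)$ on an independent event of probability $1/n$, and $(X_n,Y_n)$ elsewhere. Its marginals $\mu_n',\nu_n'$ do not depend on $P$.

For these marginals, the integral in \eqref{eq:quant} is nonnegative on $[0,1-1/n]$. On $[1-1/n,1]$ it goes affinely from $(1-1/n)\Delta$ to $0$. Thus $\mu_n'\le_{cx}\nu_n'$. Moreover, $(X_n',Y_n')$ converges in law to $P$, and the negative parts of the $Y_n'$ are uniformly integrable.

(i) Let $Z_n$ be given by Theorem \ref{thm:Z} for $(X_n',Y_n')$. Along a subsequence, $(X_n',Y_n',Z_n)$ converges in law to some $(X,Y,Z)$ with $(X,Y)\sim P$, $Z\sim\nu$ and $(Z-Y)(Y-X)\le0$. Let $g\ge0$ be continuous with compact support in $\R^2$. The variables $g(X_n',Y_n')(Z_n-X_n')$ are centred and have uniformly integrable negative parts. Fatou's lemma, applied to them and to $g(X_n',Y_n')|Z_n-Y_n'|$, gives
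\[
\E[g(X,Y)(Z-X)]\le0\qquad\text{and}\qquad\E[g(X,Y)|Z-Y|]\le\E[g(X,Y)|X-Y|].
\]
So the law $M$ of $(X,Z)$ is a supermartingale coupling, and $\E[|Z-Y|\,|X,Y]\le|X-Y|$. In particular, $Z=X$ on $\{X=Y\}$. On $\{X\neq Y\}$, the variable $\xi=\sg(Y-X)(Z-X)$ equals $|X-Y|-|Z-Y|$. It is at most $|X-Y|$ and has a nonnegative conditional mean. We conclude with Lemma \ref{lem:hat}.

(ii) Apply Theorem \ref{thm:univ} to $(\mu_n',\nu_n')$ and let $M^\star$ be a weak limit point. It is a supermartingale coupling by the same use of Fatou's lemma. Inequality \eqref{eq:univ} passes to the limit for the costs $c_r$, as in Step 3 of the proof of Theorem \ref{thm:univ}. It therefore holds for all concave $c\in\mathcal C$.
\end{proof}

A supermartingale coupling of two measures with the same mean is a martingale coupling, so $\hat c$ is still optimal in (i). The reflection $x\mapsto-x$ gives the corresponding statements for the increasing convex order and submartingale couplings.

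\section{Appendix}

The first lemma concerns the quantile discretisation studied by Baker \cite{Baker}.

\begin{lemma}\label{lem:approx}
For $\eta\in\mathcal P_1(\R)$, let $q_n^\eta$ be the function which, on each interval $(\frac{i-1}n,\frac in]$, equals the average of $F_\eta^{-1}$ over that interval. Let $\eta_n=\frac1n\sum_{i=1}^n\delta_{q_n^\eta(i/n)}$. The map $\eta\mapsto\eta_n$ preserves the mean and the orders $\le_{cx}$ and $\le_{dcx}$. If $(X,Y)$ is a coupling of $\mu,\nu\in\mathcal P_1(\R)$, there are $X_n\sim\mu_n$ and $Y_n\sim\nu_n$ such that $(X_n,Y_n)\to(X,Y)$ in $L^1$.
\end{lemma}

\begin{proof}
The quantile function of $\eta_n$ is $q_n^\eta$. The function $u\mapsto\int_0^uq_n^\eta$ is the piecewise affine interpolation of $u\mapsto\int_0^uF_\eta^{-1}$ at the points $i/n$. With \eqref{eq:quant}, this gives the first assertion.

Write $X=F_\mu^{-1}(U)$ and $Y=F_\nu^{-1}(V)$ with $U$ and $V$ uniform on $(0,1)$, by randomising on the atoms (see the appendix of \cite{JM}). Take $X_n=q_n^\mu(U)$ and $Y_n=q_n^\nu(V)$. The averaging operators are contractions of $L^1(0,1)$ which converge to the identity on continuous functions on $[0,1]$, hence on all of $L^1(0,1)$. This gives the convergence.
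\end{proof}

The second lemma is the classical augmenting path property of optimal matchings. It is a discrete counterpart of the monotonicity of active regions in partial transport \cite{CM}.

\begin{lemma}\label{lem:match}
In a complete bipartite graph with $n$ vertices on each side and real edge weights, there are matchings $A_0,\dots,A_n$ such that $A_k$ has minimal weight among the matchings with $k$ edges, and $A_{k+1}$ covers every vertex covered by $A_k$.
\end{lemma}

\begin{proof}
Let $A_0=\emptyset$. Given $A_k$ with $k<n$, let $B$ be an optimal matching with $k+1$ edges. The components of the symmetric difference $A_k\triangle B$ are alternating paths and cycles. One of them is a path $\Lambda$ with one more edge in $B$ than in $A_k$. Then $A_k\triangle\Lambda$ and $B\triangle\Lambda$ are matchings with $k+1$ and $k$ edges. Their weights have the same sum as those of $A_k$ and $B$, so both are optimal. The matching $A_{k+1}=A_k\triangle\Lambda$ covers the vertices covered by $A_k$ and the two ends of $\Lambda$.
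\end{proof}

\end{document}
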